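# Matrix entropic descent can fail to converge in value: the thresholds in dimension and stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck and Teboulle proved that the best objective value found by mirror descent tends to the optimum whenever the stepsizes $t_k$ vanish and are not summable. We determine when "best" can be replaced by "current" for entropic descent over real $n\times n$ positive semidefinite matrices of unit trace. For nonincreasing stepsizes of this kind, the worst-case error of the current iterate on convex 1-Lipschitz objectives tends to zero if and only if $n\le 3$ or $t_k\ln k\to0$. If $n\ge4$ and $t_k\ln k$ is unbounded, we construct one objective and one selection of subgradients for which the error exceeds an absolute positive constant infinitely often. The same happens for every constant stepsize in $(0,1]$, however small. The threshold in dimension comes from Sard's theorem on the manifold of faces of the feasible set.

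*Keywords:* Nonsmooth convex minimization; Mirror descent; Matrix entropy; Last iterate; Lower bounds; Sard's theorem

## 1. Introduction

We study the problem

$$\text{(P)}\qquad f^*:=\min\{f(X):X\in\mathcal X_n\},\qquad \mathcal X_n:=\{X\in S_n:\ X\succeq0,\ \operatorname{tr}X=1\}.$$

Here $S_n$ is the space of real symmetric $n\times n$ matrices with the trace inner product. The operator and trace norms are denoted by $\|\cdot\|$ and $\|\cdot\|_1$.

**Assumption A.**

(a) The function $f:\mathcal X_n\to\mathbb R$ is convex and 1-Lipschitz for $\|\cdot\|_1$.

(b) At each iterate $X^k$ we are given a subgradient $G_k$ of $f$ with $\|G_k\|\le1$.

Beck and Teboulle [3, Theorem 4.1(b)] showed that mirror descent satisfies $\min_{s\le k}f(X^s)\to f^*$ provided that

$$t_k>0,\qquad t_k\to0,\qquad \sum_k t_k=\infty. \tag{1.1}$$

They applied their analysis to the entropy on the simplex, and proposed the extension to $\mathcal X_n$ in their concluding section. On the simplex, a short classical argument removes the minimum over $s$ (see Remark 2.1). We ask whether the same improvement is possible for matrices.

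The closest positive result is the last-iterate bound of Liu and Zhou [11], who extended a technique of Zamani and Glineur [14] to mirror descent. It involves a logarithmic factor. Harvey et al. [8] showed that such a factor is needed for the Euclidean method, using a dimension that grows with the number of iterations. Beretta et al. [5] settled the Euclidean question for the standard constant stepsize in fixed dimension. These lower bounds concern the speed of convergence.

Examples of nonconvergence are known in other senses. Bolte and Pauwels [6] and Li and Wei [10] designed mirror maps for which the iterates have no limit, which is compatible with convergence of the values. Ríos-Zertuche [12] obtained oscillating values for the subgradient method on nonconvex functions. We know of no earlier example in which the values of mirror descent fail to converge under (1.1) for a convex Lipschitz function on a compact finite-dimensional set.

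The algorithm is recalled in Section 2. In Section 3 we prove that, under (1.1), the values converge uniformly in $f$ when $n\le3$. They also do so for every $n$ when $t_k$ is nonincreasing and $t_k\ln k\to0$. In Section 4 we build a piece of trajectory in $\mathcal X_4$ along which the objective climbs. In Section 5 we deduce that, for nonincreasing stepsizes, uniform convergence fails in all the remaining cases. When $t_k\ln k$ is unbounded, convergence fails for a single objective with suitably selected subgradients. The last section lists what remains open.

## 2. The matrix entropic descent algorithm (MEDA)

**MEDA.** Start with $X^1=I/n$ and set

$$X^{k+1}=\frac{\exp(\ln X^k-t_kG_k)}{\operatorname{tr}\exp(\ln X^k-t_kG_k)}. \tag{2.2}$$

Adding a multiple of $I$ to $G_k$ changes neither (2.2) nor the subgradient inequality on $\mathcal X_n$. For given stepsizes, put

$$\operatorname{Err}_n(k):=\sup\,\{f(X^k)-f^*\},$$

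where the supremum is over all objectives and subgradients satisfying Assumption A.

The underlying Bregman distance is $B(Z,X)=\langle Z,\ln Z-\ln X\rangle$. It is convex in $Z$ and satisfies $B(Z,I/n)\le\ln n$. It also obeys the matrix Pinsker inequality [9],

$$B(Z,X)\ge\tfrac12\|Z-X\|_1^2. \tag{2.3}$$

The next lemma is the matrix form of [3, (4.21)].

**Lemma 2.1.** *Let $A_k:=-\ln X^k\succeq0$. Then $\|A_{k+1}-A_k\|\le2t_k$ and $\|X^{k+1}-X^k\|_1\le t_k$. For all $Z\in\mathcal X_n$,*

$$B(Z,X^{k+1})-B(Z,X^k)=\langle A_{k+1}-A_k,Z\rangle\le t_k\big(f(Z)-f(X^k)\big)+\tfrac12t_k^2. \tag{2.4}$$

**Proof.** We have $A_{k+1}-A_k=t_kG_k+\gamma I$ for a scalar $\gamma$. Put $r=\|X^{k+1}-X^k\|_1$. Pairing with $X^k$ and $X^{k+1}$ and using (2.3) gives

$$t_k\langle G_k,X^k\rangle+\gamma\ge r^2/2,\qquad t_k\langle G_k,X^{k+1}\rangle+\gamma\le-r^2/2.$$

Hence $|\gamma|\le t_k$, $r^2\le t_kr$, and $\gamma+t_k\langle G_k,X^k\rangle\le t_kr-r^2/2\le t_k^2/2$. The subgradient inequality now yields (2.4). □

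**Remark 2.1.** On the simplex, let $D(x)$ be the minimum of $B(z,x)$ over optimal $z$. There $x\to z$ implies $B(z,x)\to0$. By compactness, for each $\varepsilon>0$ there is $\delta>0$ such that $f(x)\le f^*+2\delta$ implies $D(x)\le\varepsilon$. Under (1.1), for large $k$, either $f(x^k)\le f^*+\delta$ and so $D(x^{k+1})\le\varepsilon$, or $D$ decreases by at least $t_k\delta/2$. Thus $D(x^k)\to0$ and $f(x^k)\to f^*$. For matrices, $X\to Z$ does not imply $B(Z,X)\to0$, a difficulty already met in [7].

## 3. Convergence analysis

The first sufficient condition is a consequence of the bound in [11,14]. We include its derivation for completeness.

**Theorem 3.1.** *If $t_k$ is nonincreasing, satisfies (1.1), and $t_k\ln k\to0$, then $\operatorname{Err}_n(k)\to0$ for every $n$.*

**Proof.** Assume $f^*=0$. Fix $N$ and put $T_k=\sum_{s=k}^Nt_s$. Let $Z_1$ be optimal and define

$$Z_k=\frac{T_k}{T_{k-1}}Z_{k-1}+\Big(1-\frac{T_k}{T_{k-1}}\Big)X^k.$$

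Convexity gives

$$\frac{B(Z_k,X^k)}{T_k}\le\frac{B(Z_{k-1},X^k)}{T_{k-1}},\qquad \frac{f(Z_k)}{T_k}\le\sum_{s=2}^k\Big(\frac1{T_s}-\frac1{T_{s-1}}\Big)f(X^s).$$

The second inequality implies $\sum_{k=1}^Nt_kf(Z_k)/T_k\le\sum_{k=1}^{N-1}t_kf(X^{k+1})/T_k$. Apply (2.4) at $Z_k$, use $f(X^{k+1})\le f(X^k)+t_k$, divide by $T_k$ and sum. We obtain

$$f(X^{N+1})\le\frac{\ln n}{T_1}+\frac32\sum_{k=1}^N\frac{t_k^2}{T_k}.$$

The terms of the last sum with $T_k>T_1/2$ total at most $2\sum_{k\le N}t_k^2/T_1$, which tends to zero. The other terms have $k\ge k_0:=\lceil T_1/(2t_1)\rceil$, and hence $t_k\le\tau:=t_{k_0}$. Among them, those with $2^{j-1}<T_k\le2^j$, where $j\in\mathbb Z$, total at most $2\min\{\tau,2^j\}$. Summing over $j$ gives $O(\tau+\tau\ln(T_1/\tau))$. This tends to zero because $\tau\ln k_0\to0$. □

In low dimension no condition beyond (1.1) is needed. Sard-type hypotheses are familiar in nonconvex stochastic approximation [4]. The next proposition shows how such a condition enters the convex problem (P).

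**Proposition 3.1.** *Suppose that (1.1) holds and $\operatorname{Err}_n(k)\not\to0$. Then there are orthogonal projections $P_c\in S_n$, indexed by a nondegenerate interval, such that*

$$|c-c'|\le2\|P_c-P_{c'}\|^2. \tag{3.5}$$

**Proof.** There are $b>0$, indices $N_m\to\infty$, objectives $f_m$ with minimum zero, and corresponding runs with $f_m(X^{N_m})>b$. We suppress $m$ in the notation for the runs. Summing (2.4) at a minimizer gives

$$\sum_{k\le N_m}t_kf_m(X^k)\le\ln n+\tfrac12\sum_{k\le N_m}t_k^2=o\Big(\sum_{k\le N_m}t_k\Big).$$

For $c\in[b/2,b]$, let $k(c)$ be the last $k\le N_m$ with $f_m(X^k)\le c$. By the above estimate, it exists for large $m$, and $k(b/2)\to\infty$. Put $\epsilon_m=\sup_{k\ge k(b/2)}t_k$, so that $\epsilon_m\to0$. By Lemma 2.1, $f_m(X^k)\ge c-\epsilon_m$ for $k(c)\le k\le N_m$.

Write $X(c)=X^{k(c)}$ and $A(c)=A_{k(c)}$. For $c<c'$ let $\tau(c,c')=\sum_{k(c)\le k<k(c')}t_k$. Lemma 2.1 gives

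$$\begin{aligned}\|A(c')-A(c)\|&\le2\tau(c,c'),\\ \langle A(c')-A(c),Z\rangle&\le\tau(c,c')\,\big(f_m(Z)-c+2\epsilon_m\big).\end{aligned} \tag{3.6}$$

Taking $Z=X(c)$ and using (2.3), we get $\frac12(c'-c-\epsilon_m)^2\le2\epsilon_m\tau(c,c')$ for large $m$. Hence $\tau(c,c')\to\infty$.

From now on, limits in $m$ are taken along a fixed free ultrafilter. Put $f=\lim f_m$ and $X_c=\lim X(c)$. Then $f(X_c)=c$.

*A common subspace.* Order eigenvalues increasingly. Let $\nu(c,c')$ be the number of eigenvalues of $A(c)/\tau(c,c')$ that have a finite limit. By (3.6) and Weyl's inequality, this number is unchanged if $A(c)$ is replaced by $A(c'')$ with $c''\in[c,c']$. It therefore cannot increase on passing to a subinterval. Choose an interval $[c_-,c_+]$ that minimizes it. Then it has the same value $\nu$ on all nondegenerate subintervals.

For $c\in[c_-,c_+]$, let $E(c)$ project onto the first $\nu$ eigenvectors of $A(c)$. Let $v$ be one of these, with eigenvalue $\alpha$. Let $w$ be an eigenvector of $A(c')$ of index greater than $\nu$, with eigenvalue $\alpha'$, where $c'\in[c_-,c_+]$. Then

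$$(\alpha'-\alpha)\langle v,w\rangle=w^T\big(A(c')-A(c)\big)v.$$

Dividing by $\tau(c_-,c_+)$ shows that $\langle v,w\rangle\to0$. Thus $E:=\lim E(c)$ does not depend on $c$. Also $EX_c=X_c$, since the remaining eigenvalues of $A(c)$ tend to infinity.

*Criticality.* Fix $c\in[c_-,c_+)$ and put $\tau=\tau(c,c_+)$. The limits

$$Q=\lim A(c)E(c)/\tau,\qquad Q'=\lim A(c_+)E(c_+)/\tau$$

are finite and positive semidefinite. Let $W=\lim(A(c_+)-A(c))/\tau$. Multiplying by $E(c_+)$ on the left and by $E(c)$ on the right before taking the limit gives $EWE=Q'-Q$. By (3.6), $\|Q'-Q\|\le2$ and

$$\langle Q'-Q,Z\rangle\le f(Z)-c\qquad\text{whenever }Z=EZE\in\mathcal X_n.$$

Since $\langle A(c),X(c)\rangle\le\ln n$ and $\tau\to\infty$, we have $\langle Q,X_c\rangle=0$. Taking $Z=X_c$ then gives $\langle Q',X_c\rangle=0$. Hence both $Q$ and $Q'$ vanish on the range of $X_c$. If $P_c$ is the projection onto that range, then

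$$f(Z)\ge f(X_c)-2\langle I-P_c,Z\rangle\qquad\text{whenever }Z=EZE\in\mathcal X_n. \tag{3.7}$$

Finally, $\langle I-P_c,X_{c'}\rangle\le\|(I-P_c)P_{c'}\|^2\le\|P_c-P_{c'}\|^2$. Take $Z=X_{c'}$ in (3.7), and then exchange $c$ and $c'$, to obtain (3.5). □

We need the following planar form of Sard's theorem (cf. Bates [2]).

**Lemma 3.1.** *Let $\Omega\subset\mathbb R^2$ be bounded. If $\varphi:\Omega\to\mathbb R$ satisfies $|\varphi(x)-\varphi(y)|\le C|x-y|^2$, then $\varphi(\Omega)$ has measure zero.*

**Proof.** Extending $\varphi$ by continuity, we may assume that $\Omega$ is compact. Take a grid of side $r\le1$ and divide each square into $m^2$ equal subsquares.

Suppose that all subsquares of a square meet $\Omega$. Any two points of $\Omega$ in that square are then joined in $\Omega$ by at most $2m$ jumps of squared length at most $5r^2/m^2$. So $\varphi$ oscillates there by at most $10Cr^2/m$.

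On any other square meeting $\Omega$, the oscillation is at most $2Cr^2$. Such a square contains a subsquare lying in $\Omega_r=\{x:0<\operatorname{dist}(x,\Omega)\le2r\}$.

The measure of $\varphi(\Omega)$ is thus at most $O(1/m)+2Cm^2\operatorname{area}(\Omega_r)$. Let $r\to0$ and then $m\to\infty$. □

**Theorem 3.2.** *If $n\le3$ and (1.1) holds, then $\operatorname{Err}_n(k)\to0$.*

**Proof.** Otherwise (3.5) holds, and $c$ is a function of $P_c$. For $n\le3$, every orthogonal projection is $0$, $I$, $zz^T$ or $I-zz^T$ with $|z|=1$. These are covered by finitely many Lipschitz images of bounded planar sets. By Lemma 3.1, the interval of indices $c$ has measure zero, a contradiction. □

## 4. An excursion away from the optimum

For $n=4$, condition (3.5) can be met, as in Whitney's example of a function that is not constant on an arc of critical points [13]. We now make MEDA climb such an arc.

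The iterates will stay near matrices of rank three, with kernel spanned by a unit vector $q$. They zigzag inside the corresponding face. With stepsize $\eta$, the zigzag leaves a slack of order $\eta$ in the subgradient inequalities. We spend this slack to turn $q$ by an angle of order $\sqrt\eta$ and to raise the objective by an amount of order $\eta$. Each turn roughly halves the logarithm of the smallest eigenvalue, so $N$ iterations allow about $\ln N$ turns.

### 4.1. Parameters

The construction uses two large absolute integers $K$ and $M$, followed by a small absolute constant $a_0$. The constants in $O(\cdot)$, and those denoted by $C$, are absolute and independent of $K$ and $M$. The constants in $O_*(\cdot)$ may depend on $K$ and $M$, but on nothing else.

The data of an excursion are a starting index $N$, an integer $J\ge1$, and numbers $0<\eta\le1$, $0<\delta\le a\le a_0$ and $R>0$. Put

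$$\omega=\tfrac23\eta a^2,\qquad h^2=\omega/K,\qquad\rho_*=2^{-6J}R,\qquad\varepsilon=e^{-\rho_*/2}.$$

We assume that

$$Jh^2\le1,\qquad\rho_*\ge100,\qquad\varepsilon\le ah^2,\qquad \eta/2\le t_k\le\eta\ \text{ during the excursion.} \tag{4.8}$$

### 4.2. The curve and the frames

For unit vectors in $\mathbb R^4$ let $d(z,z')=\|zz^T-z'z'^T\|$, the sine of their angle.

Assouad [1, Proposition 4.4] proved that $[0,1]$ with the metric $|\theta-\theta'|^{1/2}$ admits a bi-Lipschitz embedding into $\mathbb R^3$. Shrink this embedding and compose it with $x\mapsto(x,1)/\sqrt{1+|x|^2}$. We obtain unit vectors $\zeta(\theta)\in\mathbb R^4$ with positive mutual inner products, and an absolute constant $\lambda\in(0,1]$, such that

$$\lambda|\theta-\theta'|\le d(\zeta(\theta),\zeta(\theta'))^2\le|\theta-\theta'|\qquad(\theta,\theta'\in[0,1]). \tag{4.9}$$

Put $\kappa=\lambda/2600$ and

$$Y(\theta)=\tfrac13\big(I-\zeta(\theta)\zeta(\theta)^T\big),\qquad \Phi(X)=\max_{0\le\theta\le1}\big\{3\kappa\theta-\tfrac25\zeta(\theta)^TX\zeta(\theta)\big\}.$$

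A *frame* is an orthonormal basis $F=(e_1,e_2,e_3,q)$. Fix a frame $F_0$ whose last vector is $q_0=\zeta(0)$.

We move the last vector through the points $\zeta(h^2),\zeta(2h^2),\dots,\zeta(Jh^2)$, using three plane rotations for each move. To move $q$ to $q'$, pass through the normalized projections of $q'$ onto $\operatorname{span}(q,e_1,\dots,e_r)$ for $r=1,2,3$. Each rotation involves only the current last vector and one $e_r$. Its angle is acute with sine at most $h$, and the intermediate vectors are within distance $h$ of $q$.

This gives frames $F_0,\dots,F_{3J}$. We return along the same path by setting $F_i=F_{\pi(i)}$ for $i\le6J$, where $\pi(i)=\min\{i,6J-i\}$. Let $q_i$ be the last vector of $F_i$, and put

$$\theta_i=h^2\lfloor\pi(i)/3\rfloor,\qquad c_i=\kappa h^2\pi(i),\qquad\Delta_{ij}=d(q_i,q_j)^2+h^2.$$

Then $d(q_i,\zeta(\theta_i))\le h$ and $0\le c_i-3\kappa\theta_i\le2\kappa h^2$. From (4.9),

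$$h^2|\pi(i)-\pi(j)|\le\frac{26}{\lambda}\Delta_{ij},\qquad|c_i-c_j|\le\frac{\Delta_{ij}}{100},\qquad\Delta_{0j}\le3h^2(\pi(j)+1). \tag{4.10}$$

### 4.3. The zigzag

The *levels* are the numbers $0$, $v_j=-4^j$ and $w_j=4^{2M+j}$, for $1\le j\le2M$. Attach to them the intervals

$$\mathcal I_{v_j}=[-\tfrac52w_j,-w_j],\qquad\mathcal I_0=[0,\tfrac12w_1],\qquad\mathcal I_{w_j}=[w_j,\tfrac52w_j].$$

We use only the transitions $v_j\to w_j$, $w_j\to v_{j'}$, $w_j\to0$ and $0\to v_j$. For each such transition $y_k\to y_{k+1}$,

$$s_k:=(y_k-y_{k+1})\,\eta/t_k\in\mathcal I_{y_k}.$$

The intervals are ordered in the same way as their levels, with gaps of length at least 2. Let $H$ be the piecewise linear function with $H(0)=0$ whose slope between consecutive levels is the midpoint of the corresponding gap. Then

$$H(y')-H(y)-s(y'-y)\ge1\qquad\text{for levels }y'\ne y\text{ and }s\in\mathcal I_y. \tag{4.11}$$

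In particular, $H\ge1$ at all nonzero levels.

### 4.4. The trajectory

Let $(\sigma_1,\sigma_2,\sigma_3)=(1,-1,0)$. For a frame $F$, a level $y$ and a *depth* $\rho$, define

$$S(F,y,\rho)=\frac{\sum_r(1+\eta ay\sigma_r)e_re_r^T+e^{-\rho}qq^T}{3+e^{-\rho}}.$$

Each index $k$ of the excursion will carry a level $y_k$. We write $u_k=\eta ay_k$.

*The first step.* The excursion starts at $X^N=S(F_0,0,R)$, with $y_N=0$ and $y_{N+1}=v_1$. In the frame $F_0$, put $\xi=\frac13\ln(1-u_{N+1}^2)$ and

$$G_N=\delta q_0q_0^T+D_N,\qquad D_N=\frac1{t_N}\sum_r\big(\xi-\ln(1+u_{N+1}\sigma_r)\big)e_re_r^T.$$

Then $\operatorname{tr}D_N=0$ and $D_Nq_0=0$. Iteration (2.2) gives $X^{N+1}=S(F_0,v_1,\rho_0)$, where $\rho_0=R+\delta t_N-\xi\in[R,R+1]$.

*The stages.* There follow stages $i=0,\dots,6J-1$. Stage $i$ consists of the indices $k_i\le k<k_{i+1}$. Here $k_0=N+1$, and $k_{i+1}-k_i$ is the least even number for which the sum $T_i$ of the stepsizes of the stage is at least $2^{-i}R$. Thus $T_i\le2^{-i}R+2$.

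Give stage $i$ the colour $\chi(i)=1+(i\bmod M)$ if $i<3J$, and $\chi(i)=M+1+(i\bmod M)$ otherwise. Distinct stages of the same colour satisfy $|\pi(i)-\pi(j)|\ge M$.

Put $\rho_i=2^{-i}R$ for $0<i<6J$, and let $\rho_{6J}$ be any number in $[\rho_*,\rho_*+1]$. We prescribe

$$X^{k_i}=S(F_i,v_{\chi(i)},\rho_i)\quad(i<6J),\qquad X^{k_{6J}}=S(F_0,0,\rho_{6J}).$$

Within stage $i$, the level is $y_k=v_{\chi(i)}$ if $k-k_i$ is even, and $y_k=w_{\chi(i)}$ if it is odd. The final level is $y_{k_{6J}}=0$.

*The iterates of one stage.* Write $F_i=(e_1,e_2,e_3,q)$ and $q'=q_{i+1}$. Let $\Pi$ project onto the plane $\operatorname{span}(q,e_b)$ of the rotation from $F_i$ to $F_{i+1}$. Put $E_b=\Pi$, and $E_r=e_re_r^T$ for $r\ne b$. For a symmetric matrix $L$ supported on this plane and a positive probability vector $p$, let

$$\Xi(L,p)=p_b\frac{\Pi e^{-L}}{\operatorname{tr}(\Pi e^{-L})}+\sum_{r\ne b}p_rE_r.$$

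Both prescribed endpoints of the stage have this form. Their matrices $L$ are $\alpha qq^T$ and $\alpha'q'q'^T$, where

$$\alpha=\rho_i+\ln(1+u_{k_i}\sigma_b),\qquad\alpha'=\rho_{i+1}+\ln(1+u_{k_{i+1}}\sigma_b).$$

Within this stage, denote their probability vectors by $p^{k_i}$ and $p^{k_{i+1}}$. Put

$$W_i=\frac{\alpha'q'q'^T-\alpha qq^T}{T_i}=-\mu qq^T+\beta(q'q'^T-qq^T).$$

Since $2^{-i}R\ge200$, both $\mu=(\alpha-\alpha')/T_i$ and $\beta=\alpha'/T_i$ lie in $[\frac25,\frac35]$.

For $k_i<k<k_{i+1}$, take $p^k=p^{k_i}$ if $k-k_i$ is even, and $p_r^k=(1+u_k\sigma_r)/3$ if it is odd. In all cases, endpoints included, $p^k_r=(1+u_k\sigma_r)/3+O(\varepsilon)$. Define

$$L_k=\alpha qq^T+\Big(\sum_{k_i\le s<k}t_s\Big)W_i,\qquad X^k=\Xi(L_k,p^k),\qquad G_k=\frac{\ln X^k-\ln X^{k+1}}{t_k}.$$

Iteration (2.2) holds by definition. Finally, we assign to each index $k$ of stage $i$ a value and an affine function:

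$$\varphi_k=c_i+\omega H(y_k)+\langle W_i,X^k\rangle,\qquad\ell_k(X)=\varphi_k+\langle G_k,X-X^k\rangle.$$

### 4.5. The subgradient inequalities

We must show that these data are compatible with convexity.

**Lemma 4.1.** *Let $k$ belong to stage $i$, and put $D_k=G_k-W_i$. Then $D_k$ is a linear combination of the projections $E_r$ of that stage, and $\|D_k\|=O_*(a)$. Moreover, $|\langle W_i,X^k\rangle|\le Ch^2$.*

*Let $(X,y,\Delta)$ be either $(X^l,y_l,\Delta_{ij})$ with $l$ in stage $j$, or $(Y(\theta),0,d(q_i,\zeta(\theta))^2+h^2)$. Then*

$$\langle W_i,X\rangle\le-\Delta/10+Ch^2+O_*(a)\Delta, \tag{4.12}$$

$$\langle D_k,X-X^k\rangle=\omega s_k(y-y_k)+O_*(a)\Delta. \tag{4.13}$$

**Proof.** *Shape of the iterates.* Every $L$ on the segment from $\alpha qq^T$ to $\alpha'q'q'^T$ has trace at least $\rho_*-2$. Its determinant on the plane is at most $h^2(\operatorname{tr}L)^2/4$. Its two eigenvalues on the plane therefore differ by at least $\rho_*/2$. Its leading eigenvector $z$ lies on the short arc from $q$ to $q'$. Hence

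$$\frac{\Pi e^{-L}}{\operatorname{tr}(\Pi e^{-L})}=\Pi-zz^T+O(\varepsilon),\qquad\langle W_i,\Pi-zz^T\rangle=O(h^2). \tag{4.14}$$

Let $z_k$ be the leading eigenvector of $L_k$. Let $U_i=\sum_r\sigma_re_re_r^T$, and let $V_k$ be its conjugate under the plane rotation taking $q$ to $z_k$. Then

$$X^k=\tfrac13(I-z_kz_k^T+u_kV_k)+O(\varepsilon), \tag{4.15}$$

with $V_kz_k=0$, $\|V_k\|=1$ and $\|V_k-U_i\|\le4h$. Thus, for every unit vector $e$,

$$e^TX^ke=\tfrac13\big(1+O_*(a)\big)\,d(e,z_k)^2+O(\varepsilon). \tag{4.16}$$

Taking $e=q$ and $e=q'$ gives $|\langle W_i,X^k\rangle|\le Ch^2$.

*Shape of the subgradients.* Taking logarithms in the definition of $\Xi$ gives

$$t_kD_k=\sum_r\ln\frac{p_r^k}{p_r^{k+1}}\,E_r+\ln\frac{\operatorname{tr}(\Pi e^{-L_{k+1}})}{\operatorname{tr}(\Pi e^{-L_k})}\,\Pi.$$

By (4.14), the derivative of $\ln\operatorname{tr}(\Pi e^{-L})$ in the direction $W_i$ is $O(h^2)$ along the segment. Expanding the other logarithms and using (4.8), we find

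$$D_k=\sum_r\big(as_k\sigma_r+O_*(a^2)\big)E_r. \tag{4.17}$$

*Proof of (4.12).* Let $z=z_l$ or $z=\zeta(\theta)$, according to the case, and write $\Delta=d^2+h^2$. Then $|d(q,z)-d|\le h$ and $|d(q',z)-d|\le2h$. Formula (4.16) also holds for $Y(\theta)$, without error terms. It gives

$$\langle W_i,X\rangle\le-\tfrac2{15}d^2+C(dh+h^2)+O_*(a)\Delta.$$

Bounding the term $Cdh$ by $d^2/30+O(h^2)$ proves (4.12).

*Proof of (4.13).* We have $\langle E_r,I-zz^T\rangle=1+O(d(q,z)^2)$ and $\langle E_r,U_i\rangle=\sigma_r$. If $X=X^l$, then (4.10) gives

$$\|V_l-U_i\|\le4h\big(1+|\pi(i)-\pi(j)|\big)\le C\Delta/h.$$

Also $|u_l|/h=O_*(\sqrt\eta)=O_*(1)$. In both cases, therefore,

$$\langle E_r,X\rangle=\tfrac13(1+\eta ay\sigma_r)+O_*(\Delta). \tag{4.18}$$

Apply this to $X$ and to $X^k$, and combine it with (4.17). Since $\sum_r\sigma_r^2=2$ and $\eta a^3=O_*(a)h^2$, we obtain (4.13). □

**Proposition 4.1.** *There are absolute constants $K,M,a_0$ and $C_0\ge1$, with $C_0a_0\le1/20$, such that the following hold for $k$ in stage $i$, $l$ in stage $j$, and $\theta\in[0,1]$.*

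(a) *If $i=j$ and $y_k=y_l$, then $\ell_k(X^l)=\varphi_l$, and $X^k\ne X^l$ unless $k=l$. Otherwise $\ell_k(X^l)<\varphi_l$.*

(b) *$\varphi_l\ge\max\{c_j,\Phi(X^l)\}+\omega/2$ and $\ell_k(Y(\theta))\le3\kappa\theta-\omega/2$.*

(c) *$\ell_k\le\Phi+C_0a$ on $\mathcal X_4$, and $\|X^l-Y(\theta_j)\|_1\le C_0a$. Also $\|G_k\|+|\ell_k(0)|\le1$.*

(d) *For $G=\delta q_0q_0^T$ and for $G=G_N$, one has $\|G\|\le C_0a$, $\langle G,X^l\rangle<\varphi_l$ and $\langle G,Y(\theta)\rangle\le3\kappa\theta$.*

**Proof.** (a) By definition,

$$\varphi_l-\ell_k(X^l)=c_j-c_i+\langle W_j-W_i,X^l\rangle+\omega\big(H(y_l)-H(y_k)\big)-\langle D_k,X^l-X^k\rangle.$$

Suppose that $i=j$ and $y_k=y_l$. Then $\langle E_r,X^l\rangle=p^l_r=p^k_r=\langle E_r,X^k\rangle$, so the right-hand side is exactly zero. If $k\ne l$, the equality $X^k=X^l$ would force $W_i$ to be a multiple of $\Pi$. This is impossible because $q^TW_iq<0\le e_b^TW_ie_b$.

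In the other cases, (4.10), (4.11) and Lemma 4.1 give, for $a_0$ small,

$$\varphi_l-\ell_k(X^l)\ge\frac{\Delta_{ij}}{20}-C_1h^2+\omega\,\mathbf 1_{\{y_k\ne y_l\}},$$

with $C_1$ independent of $K$ and $M$. If the levels differ, this is positive once $K>C_1$. If they agree, the two stages are distinct and have the same colour. Then $\Delta_{ij}\ge\lambda Mh^2/26$ by (4.10), and it suffices to take $M>520C_1/\lambda$.

(b) Since $H(y_l)\ge1$, we have $\varphi_l\ge c_j+\omega-Ch^2$. Next, $d(z_l,\zeta(\theta_j))\le2h$, so (4.9) and (4.16) give

$$\zeta(\theta)^TX^l\zeta(\theta)\ge\tfrac\lambda8|\theta-\theta_j|-Ch^2.$$

Because $3\kappa\le\lambda/20$, it follows that $\Phi(X^l)\le c_j+Ch^2$.

For the second inequality, put $\Delta=d(q_i,\zeta(\theta))^2+h^2$. By (4.9), $c_i-3\kappa\theta\le\Delta/100$. Lemma 4.1 and (4.11) with $y'=0$ then give

$$\ell_k(Y(\theta))\le3\kappa\theta-\omega+Ch^2.$$

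Both claims follow when $K$ is large.

(c) Since $h\le a$, we have

$$G_k=-\mu\zeta(\theta_i)\zeta(\theta_i)^T+O_*(a),\qquad\ell_k(0)=3\kappa\theta_i+O_*(a),$$

with $\frac25\le\mu\le\frac35$. Together with (4.15), this proves (c).

(d) Formulas (4.17) and (4.18) hold for $D_N$ and the frame $F_0$, with $e_re_r^T$ in place of every $E_r$, by the same computations. Hence $\|G\|=O_*(a)$. Using $\operatorname{tr}D_N=0$, $\delta\le a$, (4.16) and (4.10), we get

$$\langle G,X^l\rangle=\omega sy_l+O_*(a)h^2(\pi(j)+1),$$

where $s=0$ or $s=s_N$. In both cases $s\in\mathcal I_0$. By (4.11), for $K$ large,

$$\varphi_l-\omega sy_l\ge c_j+\omega-Ch^2\ge\kappa h^2(\pi(j)+1).$$

Thus $\langle G,X^l\rangle<\varphi_l$ for $a_0$ small. Finally, $D_Nq_0=0$ and $\operatorname{tr}D_N=0$ give $\langle G,Y(\theta)\rangle=O_*(a)\,d(q_0,\zeta(\theta))^2$. By (4.9), this is at most $3\kappa\theta$ for $a_0$ small. □

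## 5. Application: nonconvergence of the objective values

We now join infinitely many excursions into one run of MEDA.

**Theorem 5.1.** *Let $n\ge4$. Let $t_k>0$ be nonincreasing and eventually at most 1, and put $\Lambda=\limsup_k t_k\ln k$.*

(a) *If $\Lambda>0$, then $\limsup_k\operatorname{Err}_n(k)\ge c\min\{1,\Lambda\}$ for an absolute constant $c>0$.*

(b) *If $\Lambda=\infty$, there are an objective $f$ and a subgradient selection $X\mapsto f'(X)$ satisfying Assumption A for which*

$$\limsup_{k\to\infty}f(X^k)-f^*\ge\kappa.$$

Part (b) applies, for example, to $t_k=1/\sqrt{\ln(k+2)}$, which satisfies (1.1). It also applies to every constant stepsize in $(0,1]$. The objective depends on the stepsizes, but $\kappa$ does not.

**Proof.** We first take $n=4$. Note that $\sum_kt_k=\infty$, since $\sum_{s\le k}t_s\ge kt_k$.

*Step 1: starting indices.* Let $0<\Lambda'<\Lambda$. There are arbitrarily large $N$ with

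$$t_{2N}\ge t_N/2,\qquad t_N\ln N\ge\Lambda'/2. \tag{5.19}$$

Indeed, take a large $k$ with $t_k\ln k\ge\Lambda'$, and consider the integers $N=2^j\lceil\sqrt k\rceil\le k/2$ with $j\ge0$. All of them satisfy the second condition. If none satisfied the first, we would have $t_k\le t_1k^{-1/3}$, a contradiction.

*Step 2: the run.* Call $S(F_0,0,\rho)$ the *resting point* of depth $\rho\ge0$. Its eigenvalue along $q_0$ is $x(\rho)=1/(3e^\rho+1)$. Resting points lie on the segment from $X^1=I/4$, which has depth zero, to $Y(0)$. At a resting point, the subgradient $\delta q_0q_0^T$ increases the depth by $\delta t_k$.

Put $R_0=0$. Suppose that $m-1$ excursions have been built, and that at index $k'$ the run is at a resting point of depth $\rho'\in[R_{m-1},R_{m-1}+1]$. For $m=1$ we have $k'=1$ and $\rho'=0$.

Take $a_1=a_0$. For $m\ge2$, choose $a_m\in(0,a_0]$ such that

$$C_0a_m<\tfrac12\min\{\omega_p,\delta_px_p\}\quad\text{for all }p<m,\qquad\text{where }x_p:=x(R_p). \tag{5.20}$$

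Only then choose a large $N=N_m$ satisfying (5.19). Put $\eta=t_N$, which determines $\omega_m$ and $h$, and set

$$R_m=\sqrt N,\qquad J=\Big\lfloor\min\Big\{\frac1{h^2},\frac{\ln N}{20}\Big\}\Big\rfloor,\qquad\delta_m=\frac{R_m-\rho'}{\sum_{k'\le k<N}t_k}.$$

As $N\to\infty$ we have $\rho_*\ge N^{1/4}$, $\eta\ge\Lambda'/(2\ln N)$ and $\delta_m\to0$. Also $\sum_iT_i\le2R_m+12J=o(N\eta)$, so the excursion ends before index $2N$. For $N$ large, therefore, (4.8) holds, $\rho_*>R_{m-1}$ and $0<\delta_m\le a_m$. For $m\ge2$ we also require $\delta_m\le\delta_{m-1}/2$.

Use the subgradient $\delta_mq_0q_0^T$ for $k'\le k<N$, so that $X^N$ has depth exactly $R_m$. Perform the excursion of Section 4. It ends at a resting point with depth in $(R_{m-1},R_m)$. Then use $\delta_mq_0q_0^T$ again until the depth first exceeds $R_m$. We choose the free parameter $\rho_{6J}$ so that the depth $R_m$ is not hit exactly a second time. This completes the induction.

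*Step 3: the objective.* Let $g$ be the continuous function on $[0,\frac14]$ with $g(0)=0$ and slope $\delta_m$ on $[x_m,x_{m-1}]$. It is convex and nonnegative. Its $m$th affine piece is $\delta_mx-b_m$, where $b_m=\delta_mx_m-g(x_m)$. Since $\delta_{m+1}\le\delta_m/2$,

$$\delta_mx_m/2\le b_m\le\delta_mx_m.$$

At a resting iterate, $G_k$ is $\delta_mq_0q_0^T$ or $G_{N_m}$ for some $m$. For such an index put

$$\varphi_k=g(q_0^TX^kq_0),\qquad\ell_k(X)=\langle G_k,X\rangle-b_m.$$

The matrix $D_{N_m}$ is orthogonal to all resting points, so $\ell_k(X^k)=\varphi_k$. We say that these functions, and those of the stages of excursion $m$, have *generation* $m$.

For every index, $\|G_k\|+|\ell_k(0)|\le1$ by Proposition 4.1(c),(d). On $\mathcal X_4$ we thus have $\ell_k(X)=\langle\widehat G_k,X\rangle$, where $\widehat G_k=G_k+\ell_k(0)I$ has norm at most 1. The function

$$f(X):=\sup_k\,\langle\widehat G_k,X\rangle$$

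is convex and 1-Lipschitz. By Proposition 4.1(b),(d), every $\ell_k$ of generation $p$ satisfies

$$\ell_k(Y(\theta))\le3\kappa\theta-\tfrac12\min\{\omega_p,\delta_px_p\}. \tag{5.21}$$

In particular, $f^*\le f(Y(0))\le0$.

*Step 4: $\ell_k(X^l)\le\varphi_l$ for all $k$ and $l$.* Suppose first that $X^l$ is a resting iterate. If $X^k$ is one too, the inequality is the convexity of $g$. If $k$ belongs to a stage, then $\ell_k(Y(0))<0$ by (5.21), and

$$\ell_k(I/4)\le\Phi(I/4)+\tfrac1{20}=3\kappa-\tfrac1{20}<0.$$

Hence $\ell_k(X^l)<0\le\varphi_l$.

Suppose now that $l$ belongs to stage $j$ of excursion $m$, and that $\ell_k$ has generation $p$.

- If $p=m$, use Proposition 4.1(a),(d) and $b_m>0$.
- If $p<m$, then (5.20), (5.21) and Proposition 4.1(b),(c) give
$$\ell_k(X^l)\le\ell_k(Y(\theta_j))+C_0a_m<3\kappa\theta_j\le\varphi_l.$$
- If $p>m$, then (5.20) and Proposition 4.1(b)–(d) give
$$\ell_k(X^l)\le\max\{0,\Phi(X^l)\}+C_0a_p<\max\{0,\Phi(X^l)\}+\omega_m/2\le\varphi_l.$$

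It follows that $f(X^k)=\varphi_k$ and that $G_k$ is a subgradient of $f$ at $X^k$. Our sequence is therefore a run of MEDA.

The subgradients are determined by the points. Indeed, for a stage index $l$ all the inequalities above are strict, except in the equality case of Proposition 4.1(a), where the points are distinct. So a stage iterate is visited only once. At resting iterates, the subgradient is determined by the depth.

*Step 5: the values.* In stage $3J$ of excursion $m$, at an index between $N_m$ and $2N_m$, Proposition 4.1(b) gives

$$f(X^k)-f^*\ge3\kappa Jh^2\ge\kappa\min\Big\{1,\frac{a_m^2\,t_{N_m}\ln N_m}{30K}\Big\}. \tag{5.22}$$

For (a), take $m=1$ and $\Lambda'=\frac12\min\{1,\Lambda\}$. The constant $a_1$ is absolute and $N_1$ may be arbitrarily large.

For (b), recall that $a_m$ is fixed before $N_m$. At the $m$th step of the induction we may use (5.19) with $\Lambda'=60K/a_m^2$. The right-hand side of (5.22) then equals $\kappa$ for every $m$.

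*Step 6: $n>4$.* Put $\tilde f(X)=\sup_k\langle\widehat G_k\oplus I_{n-4},X\rangle$ on $\mathcal X_n$. Starting from $I/n$, the matrices $\widehat G_k\oplus I_{n-4}$ generate iterates of the form

$$\tilde X^k=\gamma_kX^k\oplus\frac{1-\gamma_k}{n-4}I_{n-4},\qquad0<\gamma_k<1.$$

They are subgradients of $\tilde f$ at these points. Moreover, $\min\tilde f\le0$ and $\tilde f(\tilde X^k)=\gamma_kf(X^k)+1-\gamma_k\ge f(X^k)$. Both conclusions follow. □

Combining Theorems 3.1, 3.2 and 5.1(a), we obtain the announced characterization.

**Theorem 5.2.** *Let the stepsizes be nonincreasing and satisfy (1.1). Then*

$$\operatorname{Err}_n(k)\to0\quad\Longleftrightarrow\quad n\le3\ \text{ or }\ t_k\ln k\to0.$$

## 6. Concluding remarks and further questions

Under (1.1) alone, the minimum over past iterates in [3, Theorem 4.1(b)] can be dropped for entropic descent on every simplex and on matrices of order at most three. It cannot be dropped for any larger order. The following questions are not settled here.

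- When $n\ge4$ and $0<\limsup t_k\ln k<\infty$, we have excluded uniform convergence only. We do not know whether convergence can fail for a single objective. Our construction needs $a_m\to0$ to make different excursions compatible.
- The example selects particular subgradients at points of nondifferentiability, as the model of [3] allows. It would be interesting to know whether a continuously differentiable convex objective can behave in the same way.
- Proposition 3.1 links convergence to the dimension of a family of faces. Other mirror maps on curved feasible sets may have thresholds of the same kind.
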